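# Discrete Packet Management With Any Buffer Size: Age of Information Distribution and Optimal Size for Bernoulli Arrivals and General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the age of information (AoI) of a slotted, nonpreemptive, first-come-first-served status updating system with Bernoulli arrivals and an arbitrary service time distribution of finite mean. The system holds $c$ packets, and on overflow it discards the waiting packet in position $d$. This includes blocking, replacing the newest waiting packet, and dropping the oldest one. For all $c$ and $d$ we obtain the generating function of the stationary AoI in closed form. To our knowledge, for general service times such formulas were available with replacement only at size two. When the arriving packet is always kept, we show that the AoI is stochastically nondecreasing in $c$ and $d$.

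We then prove that the size-two replacement queue has the stochastically smallest AoI in a much wider class. The class consists of all stationary, nonpreemptive, work-conserving single-server systems that do not foresee arrivals or service times, and that have a packet waiting at the end of every service during which one arrived. This result also holds for Poisson arrivals, where it proves the part of a conjecture of Kesidis, Konstantopoulos and Zazanis that concerns this queue.

For blocking at load $\rho$, if the service time has finite variance and is not always one slot, the size minimizing the average AoI is at most $1+\lceil\rho^{-2}\rceil$. The order $\rho^{-2}$ cannot be improved. Finally, we find the limiting AoI distribution as $c\to\infty$, assuming finite variance when $\rho=1$.

## I. Introduction

A remote monitor can only act on the measurements that have reached it, and a measurement loses value while it waits for transmission. The age of information, the time since the freshest delivered packet was generated, measures this loss [1]. Since a new packet makes older ones less useful, a transmitter may gain by discarding packets. Costa, Codreanu and Ephremides [2] called this packet management. They analyzed a queue without waiting room, a queue with one waiting place and blocking, and a queue whose single waiting packet is replaced by each new arrival.

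Later work determined the whole AoI distribution of such small systems. Size two with nonexponential service is treated in [3]–[6], and a last-come-first-served system of size three is analyzed in [7]. In discrete time, Zhang [8] derived explicit distributions for the Ber/G/1/1, Ber/Geo/1/2 and Ber/Geo/1/2\* queues by tracking the AoI jointly with the age of every stored packet. That method needs one more dimension for each buffer place, and it uses geometric service once a packet can wait. Larger sizes and the limit of infinite size were left open there. Calculations for larger geometric systems appear in [9].

The most general result we know is that of Cao [10], who characterized the AoI distribution of the slotted G/G/1/$C$ queue with blocking. One solves the balance equations at departures and then runs two recursions over the queue positions. The recursions use the fact that an admitted packet is always delivered and advances one position per service. This fails under replacement, because later arrivals can move a packet forward or remove it. Waiting times in such push-out queues have been studied [11], but the waiting time distribution alone does not determine the AoI.

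A second question is which size is best. Buffer size, deadlines and replacement were examined together in [12]. For given buffer sizes, Bedewy, Sun and Shroff [13] proved that serving the freshest packet first is optimal among nonpreemptive work-conserving policies. Kesidis, Konstantopoulos and Zazanis conjectured in [14] that the size-two replacement queue outperforms the infinite first-come-first-served (FCFS) queue. In [6] they conjectured, with a partial proof, that their systems of size three or more have stochastically larger AoI than those of sizes one and two, so that the best system is a small one. For blocking, Cao [10] gave a terminating search for the best size, and showed that the best size for a violation probability can grow with the threshold.

In this paper the arrivals are Bernoulli, and service is nonpreemptive with a general distribution of finite mean. We obtain the following results.

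1. Theorem 1 gives the AoI generating function for every size and every discard position. It is a finite expression in the mean service time, the service generating function and its derivatives.
2. Theorem 2 orders the replacement queues stochastically. Theorem 3 shows that the size-two replacement queue is stochastically optimal among the work-conserving systems of Definition 3, which may have any buffer size of at least two and any service order. Theorem 3 also covers Poisson arrivals.
3. For blocking with finite service variance, Theorem 4 bounds the best size in terms of the load alone, and shows that the order of the bound is exact. The trivial case of one-slot services is excluded.
4. Theorem 5 gives the limit of large size below, at and above unit load. At unit load it assumes finite variance.

We do not treat the service preemption considered in [8] for size one, or the renewal arrivals allowed in [10] for blocking.

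Our starting point is the known identity between the stationary AoI and a forward delivery time; see [10, Sec. V-A] and, in a related form, [4]. The main new step is Lemma 3. It shows that the number of stored packets that survive is decided by a random walk staying below a level. Takács' ballot theorem [15] then evaluates the distribution.

Section II describes the model, and Section III derives the AoI distribution. Section IV proves the stochastic comparisons. Section V treats the best size under blocking and the limit of large size. Numerical values are given in Section VI, and Section VII concludes. The longer calculations are in the appendices.

## II. System Model and Problem Formulation

At each integer time $t$ three steps take place in order.

1. If a service ends, its packet is delivered. The first waiting packet, if there is one, then enters service.
2. The state of the system and the AoI are recorded.
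3. With probability $p\in(0,1)$, independently of everything else, a packet with timestamp $t$ arrives. It enters service if the system is empty. Otherwise it joins the tail of the queue.

A service started at time $t$ ends at $t+B$ and is never interrupted. Service times are independent copies of a positive integer random variable $B$, and are independent of the arrivals. We write

$$q=1-p,\quad \beta(z)=\mathbb E z^B,\quad b=\mathbb EB<\infty,\quad \rho=pb,\quad a=\beta(q),\quad b_2=\tfrac12\mathbb E[B(B-1)]\le\infty .$$

There is no restriction on the load $\rho$.

**Definition 1.** Let $1\le d\le c$. The *Ber/G/1/$c$/$d$ queue* has $c-1$ waiting places. When an arrival brings the number of waiting packets to $c$, the $d$th of them, counted from the head, is discarded.

Thus $d=c$ is blocking, $d=c-1$ replaces the newest stored packet, and $d=1$ drops the oldest waiting packet. The pairs $(c,d)=(1,1),(2,2),(2,1)$ give the Ber/G/1/1, Ber/G/1/2 and Ber/G/1/2\* queues.

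**Definition 2.** The AoI $\Delta(t)$ is $t$ minus the largest timestamp delivered by time $t$.

The numbers of packets left behind by departures form a finite Markov chain that reaches $0$ from every state. Since $b<\infty$, the queue regenerates with finite mean cycle length, and we work with its stationary version. Let $\Delta_{c,d}$ be the stationary AoI and put $\Phi_{c,d}(z)=\mathbb Ez^{\Delta_{c,d}}$.

Call a packet *old* if its timestamp is negative, and *new* otherwise. Let $\xi\ge0$ be the arrival time of the first new packet. Let $\sigma$ be the first time at which a new packet enters service.

**Lemma 1** (cf. [10]). *The stationary AoI is distributed as $\sigma+B$, with $B$ independent of $\sigma$.*

*Proof.* For $t\ge0$, the event $\{\Delta(t)\le t\}$ says that a new packet has been delivered by time $t$. The first such delivery occurs one fresh service time after $\sigma$. By stationarity, $\Pr\{\Delta(0)\le t\}=\Pr\{\Delta(t)\le t\}=\Pr\{\sigma+B\le t\}$. ∎

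This proof applies to every stationary nonpreemptive single-server system, in discrete or continuous time, in which a service time is drawn independently when the service starts.

## III. Distribution of Stationary AoI: Ber/G/1/$c$/$d$ Queue

### A. Stationary equations and their solution

Let $N$ be the number of packets recorded in the system at time $0$. Let $R$ be the remaining service time, so that $R\ge1$ if $N\ge1$, and put $R=0$ otherwise. The law of $(N,R)$ does not depend on $d$. Define

$$\pi_0=\Pr\{N=0\},\qquad G_n(z)=\mathbb E[z^R;N\ge n]\quad(1\le n\le c),\qquad G_0=G_1+\pi_0\beta .$$

Let $\nu_j$ be the probability that a departure occurs at a given time and leaves $j$ packets behind. Put $\bar\nu_n=\sum_{j=n}^{c-1}\nu_j$.

After the arrival step, the transform corresponding to $G_n$ is $qG_n+pG_{n-1}$. Its coefficient of $z$ is $\bar\nu_{n-1}$, since those services end at the next time. Of this mass, $\bar\nu_n$ keeps at least $n$ packets and starts a fresh service. Every other remaining time decreases by one. The stationary equations are therefore

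$$(z-q)G_n(z)=pG_{n-1}(z)+z\big[\beta(z)\bar\nu_n-\bar\nu_{n-1}\big]\qquad(1\le n\le c).\tag{1}$$

To state the solution, put $y=q+px$ and define $u_j$ and $U_n$ by

$$u(x)=\sum_{j\ge0}u_jx^j=\frac{q(1-x)\beta(y)}{y\,(\beta(y)-x)},\qquad U_n=u_0+\dots+u_{n-1}.\tag{2}$$

Expanding $u(x)/(1-x)$ in powers of $x/\beta(y)$ gives

$$U_n=q\sum_{k=0}^{n-1}\frac{p^k}{k!}\,\frac{\mathrm d^k}{\mathrm dy^k}\left[\frac1{y\,\beta(y)^{n-1-k}}\right]_{y=q}.$$

For example, $u_0=1$ and $u_1=1/a-1/q$. Define also $\ell_n=q+(\rho-1)U_n$ and

$$H_n(z)=\Big(\frac p{z-q}\Big)^{n-1}\beta(z)+\frac zp\sum_{k=2}^n\Big(\frac p{z-q}\Big)^{n-k+1}\big[U_k\beta(z)-U_{k-1}\big].\tag{3}$$

None of these quantities depends on $c$.

Finally, let $B_2,B_3,\dots$ be the lengths of the services that follow the current one. Put $\tau_0=0$ and $\tau_k=R+B_2+\dots+B_k$ for $k\ge1$, and let $V(z)=\mathbb Ez^{\tau_N}$.

**Lemma 2.** *For $1\le n\le c$,*

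$$\pi_0=\frac1{q+\rho U_c},\qquad G_n(z)=p\pi_0\left[U_c\,\frac{z(1-\beta(z))}{1-z}-H_n(z)\right],\tag{4}$$

$$V(z)=\frac{q\pi_0(1-z)-p(1-\beta(z))\beta(z)^{c-1}G_c(z)}{q+p\beta(z)-z}.\tag{5}$$

*At apparent singularities in $|z|\le1$, these expressions are read by continuity. Each $H_n$ is a power series with nonnegative coefficients, and*

$$\Pr\{N=j\}=\pi_0u_j\ \ (j<c),\qquad G_c(1)=\pi_0\ell_c,\qquad G_c(q)=\pi_0\,q\,a\,u_c.\tag{6}$$

*Moreover $0\le au_{j+1}\le u_j$ for all $j$. If $\Pr\{B>1\}>0$, every $u_j$ is positive.*

The proof is in Appendix A. It uses the classical fact that departure probabilities at different buffer sizes are proportional [16]. Since $z(1-\beta(z))/(1-z)=\sum_{r\ge1}\Pr\{B\ge r\}z^r$, equation (4) also gives, for every $c$,

$$\Pr\{R=r\}\le\Pr\{B\ge r\}/b\qquad(r\ge1).\tag{7}$$

### B. The number of old packets that are delivered

Let $J$ be the number of the $N$ packets present at time $0$ that are eventually delivered. They are served consecutively, and the last of them leaves at time $C=\tau_J$. Let $S_k$ be the number of arrivals at times $0,\dots,\tau_k-1$.

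**Lemma 3.** *For $1\le n\le c$, we have $J\ge n$ if and only if*

$$N\ge n\quad\text{and}\quad S_k-k<c-n\ \text{ for all }1\le k\le n-d.\tag{8}$$

*Proof.* Old packets always stand ahead of new ones.

Suppose $J\ge n$. Then $N\ge n$, and if $n\le d$ there is nothing more to prove. If $n>d$, at least $d$ old packets are waiting at all times before $\tau_{n-d}$. During that period position $d$ is held by an old packet, so no new packet is discarded. Just before $\tau_k$, for $k\le n-d$, the buffer therefore holds $S_k$ new packets and at least $n-k$ old ones. Hence $S_k+n-k\le c-1$.

Conversely, suppose $N\ge n$ and $J<n$. Among the $N$ packets, count those not yet discarded, including the delivered ones. At some arrival this count falls from $n$ to $n-1$. Let this happen during the $k$th service. Just before the discard, $n-k$ old packets are waiting. Position $d$ holds one of them, so $k\le n-d$. At that moment $c$ packets are waiting, and at most $S_k$ of them are new. Thus $c\le n-k+S_k$, and (8) fails. ∎

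### C. Distribution of the AoI: general formula

For a power series $f$ and an integer $i\ge0$, write

$$\langle f\rangle_i(z)=[x^i]f\big(z(q+px)\big)=\frac{(pz)^i}{i!}f^{(i)}(qz).$$

This operation multiplies the coefficient of $z^t$ by $\binom ti p^iq^{t-i}$, the probability of $i$ arrivals in $t$ slots. Put

$$\kappa_j=\sum_{i=0}^{j-1}\Big(1-\frac ij\Big)\langle\beta^j\rangle_i,\qquad \eta(z)=\frac{q(1-z)}{1-qz}.$$

**Theorem 1.** *For Bernoulli arrivals, every service distribution of finite mean, and all $1\le d\le c$, the stationary AoI of the Ber/G/1/$c$/$d$ queue has generating function*

$$\Phi_{c,d}(z)=\beta(z)\Big[\pi_0+G_1(z)-(1-\beta(z))\sum_{n=2}^cK_n(z)-\eta(z)W(z)\Big].\tag{9}$$

*Here $\pi_0$, $G_n$ and $V$ are given by (4) and (5), and*

$$K_n=\begin{cases}G_n\,\beta^{n-2},& n\le d,\\[4pt] \displaystyle\beta^{d-1}\Big[\sum_{i=0}^{c-d-1}\langle G_n\beta^{n-d-1}\rangle_i-\sum_{k=1}^{n-d-1}\langle G_n\beta^{k-1}\rangle_{c-n+k}\;\kappa_{n-d-k}\Big],& n>d,\end{cases}\tag{10}$$

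$$W(z)=V(qz)+\mathbf 1_{\{d=c\}}\big[G_c(z)-G_c(qz)\big]\beta(qz)^{c-1}.\tag{11}$$

*Proof.* By Lemma 1, it suffices to show that the bracket in (9) equals $\mathbb Ez^\sigma$.

*Step 1: the idle time.* Let $\mathcal E$ be the event that the system is recorded empty at time $C$. Off $\mathcal E$, a new packet enters service at $C$, so $\sigma=C$. On $\mathcal E$, the time $\sigma-C$ to the next arrival is independent of the past and has generating function $p/(1-qz)=1-\eta(z)$. Thus

$$\mathbb Ez^\sigma=\mathbb Ez^C-\eta(z)\,\mathbb E[z^C;\mathcal E].\tag{12}$$

Suppose $d<c$. The latest arrival is then never discarded, so

$$\sigma=\max(C,\xi).\tag{13}$$

Also, $\mathcal E$ occurs exactly when there is no arrival at times $0,\dots,\tau_N-1$, and in that case $C=\tau_N$. Hence $\mathbb E[z^C;\mathcal E]=V(qz)$.

For $d=c$, the same description of $\mathcal E$ holds on $\{N<c\}$. On $\{N=c\}$, arrivals before time $R$ are blocked, and $\mathcal E$ only requires that none occur at times $R,\dots,\tau_c-1$. This event contributes $G_c(z)\beta(qz)^{c-1}$ in place of $G_c(qz)\beta(qz)^{c-1}$. In all cases, therefore, $\mathbb E[z^C;\mathcal E]=W(z)$.

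*Step 2: the time to clear the old packets.* We have

$$z^C=z^R+\sum_{n=2}^c\big(z^{\tau_n}-z^{\tau_{n-1}}\big)\mathbf 1_{\{J\ge n\}}.$$

By Lemma 3, $B_n$ is independent of the pair $(\tau_{n-1},\mathbf 1_{\{J\ge n\}})$. Consequently

$$\mathbb Ez^C=\pi_0+G_1(z)-(1-\beta(z))\sum_{n=2}^c\mathbb E[z^{\tau_{n-1}};J\ge n].$$

It remains to identify the last expectation with $K_n$. For $n\le d$ this is immediate, because $\{J\ge n\}=\{N\ge n\}$.

*Step 3: the case $n>d$.* Put $m=n-d$, $h=c-n$ and $Z_k=S_k-k$. The pairs $(B_k,S_k-S_{k-1})$, $k\ge2$, are independent and identically distributed, and are independent of $(N,R,S_1)$. Also

$$\mathbb E[z^{\tau_k};\,N\ge n,\ S_k=i]=\langle G_n\beta^{k-1}\rangle_i.\tag{14}$$

The walk $Z_k$ decreases by at most one in each step. Splitting by the last index at which $Z_k\ge h$ gives

$$\mathbf 1\{Z_1,\dots,Z_m<h\}=\mathbf 1\{Z_m<h\}-\sum_{k=1}^{m-1}\mathbf 1\{Z_k=h\}\,\mathbf 1\{Z_{k+i}<Z_k,\ 1\le i\le m-k\}.\tag{15}$$

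We now use Takács' ballot theorem [15]. It states that if $X_1,\dots,X_j$ are exchangeable nonnegative integer random variables with sum $s$, then

$$\Pr\{X_1+\dots+X_i<i\text{ for all }1\le i\le j\}=(1-s/j)^+.$$

The arrival counts in $j$ consecutive full services are exchangeable, conditionally on their sum and on the total length of those services. Hence, for $k\ge1$,

$$\mathbb E\big[z^{\tau_{k+j}-\tau_k};\ Z_{k+i}<Z_k,\ 1\le i\le j\big]=\kappa_j(z).\tag{16}$$

Multiply (15) by $z^{\tau_m}\mathbf 1_{\{N\ge n\}}$ and take expectations. The event $Z_m<h$ is $S_m\le c-d-1$, and the event $Z_k=h$ is $S_k=c-n+k$. By (14), (16) and independence, the result is the bracket in (10). The services $B_{m+1},\dots,B_{n-1}$ do not enter (8), and they supply the factor $\beta^{d-1}$. ∎

### D. Average AoI, violation probability and special cases

For blocking and for replacement of the newest packet, the sums in (9) disappear.

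**Corollary 1.** *We have $\Phi_{c,c}=\beta\,(V-\eta W)$. For $c\ge2$,*

$$\Phi_{c,c-1}(z)=\Phi_{c,c}(z)+\beta(z)\big[G_c(z)-G_c(qz)\big]\big[(1-\beta(z))\beta(z)^{c-2}+\eta(z)\beta(qz)^{c-1}\big].\tag{17}$$

*For all $c$ and $d$,*

$$\mathbb E\Delta_{c,d}=b+\pi_0\big[pb_2U_c+\rho(U_c-1)\big]+b\sum_{n=2}^cK_n(1)+\frac qpW(1).\tag{18}$$

*In particular, $\mathbb E\Delta_{c,c}=b+T_c/(q+\rho U_c)$, where*

$$T_c=pb_2U_c+\rho(U_c-1)+b\sum_{j=1}^{c-1}(j-1)u_j+b(c-1)\ell_c+\frac qp\Big[\frac qa+a^{c-1}(\ell_c-qu_c)\Big].\tag{19}$$

*Proof.* Under blocking $C=\tau_N$, so the first claim follows from (12). Passing to $d=c-1$ changes only $W$ and $K_c$, and the latter becomes $\beta(z)^{c-2}G_c(qz)$. This gives (17).

Steps 1 and 2 above give $\mathbb E\sigma=\mathbb ER+b\sum_nK_n(1)+(q/p)W(1)$. By (4), $\mathbb ER=p\pi_0[U_c(b_2+b)-b]$. This proves (18).

For $d=c$ we have $\sum_nK_n(1)=\mathbb E(N-1)^+$. From (5) and (11),

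$$W(1)=q\pi_0/a+a^{c-1}G_c(1)-a^{c-2}G_c(q).$$

Substituting (6) gives (19). ∎

**Corollary 2.** *Suppose $\beta(z_0)<\infty$ for some $z_0>1/q$. Then, as $t\to\infty$,*

$$\Pr\{\Delta_{c,d}>t\}\sim\beta(1/q)\,q^{t+1}\Big(1+\mathbf 1_{\{d=c\}}\big[G_c(1/q)-G_c(1)\big]\Big).$$

*Proof.* By (7) and $C\le\tau_c$, both $\mathbb Ez^C$ and $W(z)$ are analytic for $|z|<z_0$. By (12), the only singularity of $\Phi_{c,d}$ in that disc is the simple pole of $\eta$ at $1/q$. Hence $\Pr\{\Delta_{c,d}=t\}\sim p\beta(1/q)W(1/q)q^t$. Sum the tail and use (11). ∎

**Remark 1.** Let $B$ be geometric with parameter $\gamma\in(0,1)$, $\gamma\ne p$. Put $\bar\gamma=1-\gamma$ and $r=p\bar\gamma/(q\gamma)$. Then $u_j=r^j$, $\ell_c=qr^c$ and $G_n=\Pr\{N\ge n\}\beta$. For blocking,

$$V=\pi_0\Big[\sum_{j=0}^{c-1}(r\beta)^j+q(r\beta)^c\Big],\qquad W(z)=\pi_0\frac{1-q\bar\gamma z}{1-\bar\gamma z}.$$

Extracting coefficients gives

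$$\Pr\{\Delta_{c,c}=t\}=\pi_0\left[\frac{pq\gamma^2(q^t-\bar\gamma^t)}{(\gamma-p)^2}-\frac{p^2\gamma\,t\bar\gamma^t}{\gamma-p}+q\gamma\bar\gamma^{t-1}\sum_{n=2}^c\binom tn\Big(\frac pq\Big)^n\right].$$

For $c=1$ and $c=2$, these are Corollary 3 and Theorem 8 of [8].

For nongeometric service at size one, [8] counts the first slot differently. Its formula corresponds to ours with $\beta(z)$ replaced by $\Pr\{B=1\}z+\Pr\{B>1\}z\beta(z)$.

## IV. Comparison of AoI Distributions: Optimality of the Ber/G/1/2\* Queue

We write $X\le_{\rm st}Y$ if $\Pr\{X>t\}\le\Pr\{Y>t\}$ for all $t$. Systems of different sizes start their services at different times, which obstructs a direct comparison of sample paths. We will instead couple their stationary states at one instant, so that the remaining service times agree.

**Lemma 4.** *Let $(N,R)$ and $(N',R')$ take values in $\{(0,0)\}\cup\{1,2,\dots\}^2$. Suppose that*

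$$\Pr\{N\ge n,R=r\}\le\Pr\{N'\ge n,R'=r\}\qquad\text{for all }n,r\ge1.$$

*Then the pairs can be coupled so that $N\le N'$, and $R=R'$ whenever $N\ge1$.*

*Proof.* Choose disjoint intervals $I_r\subset[0,1]$ of lengths $\Pr\{N'\ge1,R'=r\}$, and draw a uniform point in $[0,1]$. If it lies in no interval, set both pairs to $(0,0)$.

Suppose it lies in $I_r$, at distance $v$ from the left end. Let $N$ be the number of $n\ge1$ with $v<\Pr\{N\ge n,R=r\}$, and let $R=r\mathbf 1_{\{N\ge1\}}$. Define $(N',R')$ in the same way from its own law. Both pairs have the correct laws, and the hypothesis gives the stated relations. ∎

### A. Monotonicity in the size and the discard position

**Theorem 2.** *Assume Bernoulli arrivals and any service distribution of finite mean. If $d<c$, $c\le c'$ and $d\le d'\le c'$, then $\Delta_{c,d}\le_{\rm st}\Delta_{c',d'}$.*

*Proof.* By (4), for $n\le c$,

$$\Pr\{N\ge n,R=r\}=p\,\frac{U_c\Pr\{B\ge r\}-[z^r]H_n(z)}{q+\rho U_c}.$$

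The coefficient $[z^r]H_n$ is nonnegative and does not depend on $c$. The right side is therefore nondecreasing in $U_c$, and hence in $c$. For $n>c$ the left side is zero. So Lemma 4 applies to the stationary states of the two systems.

Couple the states accordingly, and use the same arrivals from time $0$ on and the same $B_2,B_3,\dots$. If $N=0$, then $C=0\le C'$. Otherwise the two systems have the same $\tau_k$ and $S_k$. Condition (8) for $(N,c,d)$ then implies condition (8) for $(N',c',d')$, so $J\le J'$ and again $C\le C'$.

By (13), $\sigma=\max(C,\xi)\le\max(C',\xi)\le\sigma'$. Lemma 1 completes the proof. ∎

The assumption $d<c$ is needed. Theorem 4(b) below gives blocking queues whose average AoI decreases over a long range of sizes.

### B. Arbitrary service order and discarding rule

In this subsection we also allow continuous time, with Poisson arrivals of rate $\lambda$ and a service time $B>0$ of finite mean $b$. The size-two replacement queue is then M/G/1/2\*. In both settings we denote its stationary AoI by $\Delta^*$.

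**Definition 3.** A single-server system, jointly stationary with its arrivals, is *admissible* if it has the following properties.

- **(A1)** Service is never interrupted. Each service time is drawn when the service starts, independently of the past and of the arrival process. No decision uses future arrivals.
- **(A2)** If a packet is stored when a service ends, a stored packet enters service at once. A packet arriving to an empty system enters service at once. In discrete time these events occur in steps 1 and 3 of Section II, respectively.
- **(A3)** If some arrival finds a service in progress, at least one packet is stored when that service ends.

The buffer may be finite or infinite. The service order and the discarding rule may be randomized and may depend on the whole past. Every Ber/G/1/$c$/$d$ queue with $c\ge2$ is admissible.

**Theorem 3.** *For Bernoulli or Poisson arrivals and any service distribution of finite mean, the AoI $\Delta$ of every admissible system satisfies $\Delta^*\le_{\rm st}\Delta$.*

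*Proof.* Observe the system at time $0$, and let $R$ be the remaining service time. Put $Y=0$ if the server is idle. If it is busy, put $Y=2$ when some arrival has already found the current service in progress, and $Y=1$ otherwise. In the size-two replacement queue, $Y=N$.

Suppose $Y=2$ and $\xi\ge R$. By (A2) and (A3), an old packet enters service at time $R$. Let $B'$ be its service time. Off this event, let $B'$ be an independent copy of $B$. By (A1), the three objects $(Y,R)$, $\xi$ and $B'$ are independent.

A new packet cannot start before it arrives, or while the server is occupied by an old one. Therefore

$$\sigma\ge\psi:=\begin{cases}\max(R+B',\xi),&Y=2\text{ and }\xi\ge R,\\ \max(R,\xi),&\text{otherwise.}\end{cases}\tag{20}$$

Equality holds in the size-two replacement queue, whose quantities we mark with a star. By Lemma 1, it suffices to prove $\psi^*\le_{\rm st}\psi$.

Let $\mu_0$ be the rate of services started by an arrival to an empty system. Let $\mu_1$ be the rate of services started from the buffer, and put $\mu=\mu_0+\mu_1$. Departures that empty the system alternate with starts of the first kind, so they also have rate $\mu_0$. By (A3), such a departure can only end a service that no arrival found in progress. In the size-two replacement queue, every such service empties the system.

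*Bernoulli arrivals.* We have $\mu_0=p\Pr\{Y=0\}$. A slot is idle with probability $q\Pr\{Y=0\}$, and it is covered by a service with probability $\mu b$. A service of the first kind is exposed to $B-1$ further arrival times, and one of the second kind to $B$ arrival times. Thus

$$\frac qp\,\mu_0+b\mu=1,\qquad \mu_0\le\mu_0\frac aq+\mu_1a,$$

with equality in the second relation for the starred system.

The second relation says $\mu_1\ge u_1\mu_0$. Substituting it into the first gives

$$\mu_0\le\frac1{q/p+b(1+u_1)}=\mu_0^*.$$

The first relation then gives $\mu\ge\mu^*$, and hence $\mu_1=\mu-\mu_0\ge\mu_1^*$.

Now sum over the starting time $-k$ of the current service. For $r\ge1$,

$$\Pr\{Y\ge1,R=r\}=\mu_1\Pr\{B=r\}+\mu\Pr\{B>r\},$$

$$\begin{aligned}\Pr\{Y=2,R=r\}&=\sum_{k\ge1}\Pr\{B=r+k\}\big[\mu_0(1-q^{k-1})+\mu_1(1-q^k)\big]\\&=\sum_{k\ge1}\Pr\{B=r+k\}\big[\mu(1-q^{k-1})+\mu_1pq^{k-1}\big].\end{aligned}$$

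Both expressions are nondecreasing in $\mu$ and $\mu_1$. By Lemma 4, we may couple the states so that $Y^*\le Y$, with $R^*=R$ unless $Y^*=R^*=0$. Using the same $\xi$ and $B'$ in (20) gives $\psi^*\le\psi$.

*Poisson arrivals.* We use Campbell's formula and the fact that Poisson arrivals see time averages [17]. By (A1), at a service start the service time and the later arrivals are independent and have their original laws. Hence, for $r\ge0$,

$$\Pr\{Y\ge1,R>r\}=\mu\,\mathbb E(B-r)^+,\qquad \Pr\{Y=2,R>r\}=\mu\,\mathbb E\int_0^{(B-r)^+}(1-e^{-\lambda x})\,\mathrm dx.$$

So $\Pr\{Y\ge1\}=\mu b$, and the law of $(Y,R)$ given $Y\ge1$ is the same in all admissible systems. Moreover,

$$\lambda(1-\mu b)=\mu_0\le\mu\,\mathbb Ee^{-\lambda B},$$

with equality for the starred system. This gives $\mu\ge\mu^*$.

Finally, $\psi=\xi$ on $\{Y=0\}$, so

$$\Pr\{\psi>t\}=\Pr\{\xi>t\}+\mu b\,\big[\Pr\{\psi>t\mid Y\ge1\}-\Pr\{\xi>t\}\big].$$

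The bracket does not depend on the system, and it is nonnegative because $\psi\ge\xi$. Therefore $\psi^*\le_{\rm st}\psi$. ∎

In the notation of [6], $\mathcal B_n$ is the FCFS blocking queue of size $n$. For $n\ge2$, $\mathcal P_n$ is the nonpreemptive last-come-first-served queue of size $n$ that pushes out its oldest waiting packet. These systems are admissible for $n\ge2$, and $\mathcal P_2$ is M/G/1/2\*.

**Corollary 3.** *Assume Poisson arrivals and any service distribution of finite mean. For every $n\ge2$, the stationary AoI of $\mathcal P_2$ is stochastically no larger than that of $\mathcal P_n$ or of $\mathcal B_n$. If $\lambda b<1$, the same holds against the infinite FCFS queue.*

This proves the comparison with $\mathcal P_2$ in the conjecture of [6]. It follows that for every nondecreasing age cost, a best system in that family has size one or two. It also proves the conjecture of [14] for Poisson arrivals. We make no corresponding claim for $\mathcal B_1$, $\mathcal B_2$ or the preemptive system $\mathcal P_1$.

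**Remark 2.** Condition (A3) cannot be dropped. The Ber/G/1/1 queue violates it when $\Pr\{B>1\}>0$. If $t_0$ is the smallest possible service time, then $\Pr\{\Delta_{c,d}\le t_0\}=p\pi_0\Pr\{B=t_0\}$. By (4), this probability is strictly larger for $c=1$ than for $c=2$.

## V. Status Updating Systems of Larger Sizes

### A. The best size under blocking

If stored packets cannot be replaced, a larger buffer can reduce the AoI. Formula (19) shows how large a useful buffer can be.

**Theorem 4.** *Consider blocking queues with Bernoulli arrivals.*

*(a) Suppose $\mathbb EB^2<\infty$ and $\Pr\{B>1\}>0$. Then $\mathbb E\Delta_{c,c}$ attains its minimum over $c\ge1$, and every minimizer satisfies*

$$c\le1+\lceil q/\rho^2\rceil.$$

*In particular, the best size is one or two whenever $\rho\ge\sqrt q$.*

*(b) For every $0<\rho\le1/50$, there are an arrival probability and a service distribution of finite variance, with load $\rho$, such that*

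$$\mathbb E\Delta_{c+1,c+1}<\mathbb E\Delta_{c,c}\qquad\text{for all }1\le c\le1/(20\rho^2).$$

*Every minimizer then exceeds $1/(20\rho^2)$.*

The proof is in Appendix B. For Bernoulli arrivals and the average AoI, part (a) replaces the stopping test of [10] by a range of sizes that is known in advance.

### B. The limiting AoI distribution

**Theorem 5.** *Fix $p$ and a service distribution of finite mean. Let $c\to\infty$, with any choice of $d=d(c)\in\{1,\dots,c\}$.*

*(a) If $\rho<1$, then $\Delta_{c,d}$ converges in total variation to the law with generating function*

$$\Phi_\infty(z)=(1-\rho)(1-z)\beta(z)\left[\frac1{q+p\beta(z)-z}-\frac q{q(1-z)+p\beta(qz)}\right].\tag{21}$$

*(b) If $\rho=1$ and $\mathbb EB^2<\infty$, then $\Delta_{c,d}/(cb)$ converges in distribution to the uniform law on $[0,1]$.*

*(c) If $\rho>1$, then*

$$\frac{\Delta_{c,d}}{db+(c-d)/p}\longrightarrow1\quad\text{in probability.}$$

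The proof is in Appendix C. The law (21) is that of the infinite FCFS queue, whose average AoI was studied in [18] and whose continuous time counterpart is in [3]. Part (c) shows that in overload each position up to $d$ costs one mean service time. Each position beyond $d$ costs only one mean interarrival time.

## VI. Numerical Results

Table I lists the average AoI obtained from (18) and (21) for $p=1/5$ and $b=3$. The first row uses the geometric service of [8]. The second uses a constant service time.

**Table I. Average AoI for $p=1/5$ and $b=3$.**

| $(c,d)$ | $(1,1)$ | $(2,1)$ | $(2,2)$ | $(3,1)$ | $(3,2)$ | $(3,3)$ | $c=\infty$ |
|---|---|---|---|---|---|---|---|
| Geometric, $\gamma=1/3$ | 7.857 | 7.616 | 7.882 | 7.955 | 8.035 | 8.135 | 8.800 |
| Constant, $B=3$ | 7.429 | 7.275 | 7.353 | 7.466 | 7.481 | 7.497 | 7.625 |

The first three geometric entries agree with the means of the distributions computed in [8, Sec. VI]. In both rows the entry for $(2,1)$ is below that for $(1,1)$. By Theorem 3, it is therefore the minimum over all $c$ and $d$. Under blocking, the order of sizes one and two differs between the rows, although the load is the same.

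## VII. Conclusion

For Bernoulli arrivals and nonpreemptive service of finite mean, we determined the stationary AoI distribution for every buffer size and every fixed discard position. The calculation needs only the occupancy and the remaining service time, because the effect of later replacements reduces to a ballot problem.

When arrivals are always kept, enlarging the buffer beyond one waiting place, with the discard position fixed or moved back, never lowers a violation probability. The size-two replacement queue is stochastically optimal among all admissible systems, for Bernoulli and for Poisson arrivals. Under blocking with finite service variance, the best size for the average AoI can be of order $\rho^{-2}$ in light traffic, but of no larger order.

Lemmas 1 and 3 do not use the Bernoulli assumption, while the closed form and the comparisons rely on memoryless arrivals. We leave open whether Theorems 2 and 3 hold for renewal arrivals.

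## Appendix A: Proof of Lemma 2

Let $a_i=[x^i]\beta(y)$ and $\tilde a_i=[x^i]\big(\beta(y)/y\big)$. These are the probabilities that $i$ arrivals find a given service in progress. The first applies to a service started from the buffer, and the second to a service started by an arrival.

The vector $(\nu_j)$ is invariant for the chain of numbers left behind by departures. Hence

$$\nu_j=\nu_0\tilde a_j+\sum_{i=1}^{j+1}\nu_ia_{j+1-i}\qquad(0\le j\le c-2).\tag{22}$$

Since $a_0=a>0$, these equations determine the ratios $\nu_j/\nu_0$ successively.

Impose (22) for all $j\ge0$ on a sequence starting with $1$. Its generating function satisfies

$$u(x)=\frac{\beta(y)}y+\frac{(u(x)-1)\beta(y)}x,$$

and the solution is (2). Thus $\nu_j=\nu_0u_j$ for $j<c$.

As $c$ is arbitrary, all $u_j$ are nonnegative, and (22) gives $u_j\ge au_{j+1}$. If $\Pr\{B>1\}>0$, the chain can move up from every state below $c-1$, so all $u_j$ are positive.

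Putting $z=1$ in (1) gives $\nu_j=p\Pr\{N=j\}$ for $j<c$. Therefore

$$\Pr\{N=j\}=\pi_0u_j,\qquad \bar\nu_n=p\pi_0(U_c-U_n).$$

Write $L(z)=z(1-\beta(z))/(1-z)$. For $n=1$, equation (1) gives $G_1=p\pi_0(U_cL-\beta)$. The normalization $\pi_0+G_1(1)=1$ then gives the value of $\pi_0$ in (4).

Next, $(z-q)L=pL+z(\beta-1)$. The functions (3) satisfy $H_1=\beta$ and

$$(z-q)H_n=pH_{n-1}+z(U_n\beta-U_{n-1})\qquad(n\ge2).\tag{23}$$

Induction on $n$ in (1) now proves (4) for $z\ne q$. Taking any $c\ge n$, we obtain

$$H_n=\beta+\frac{G_1-G_n}{p\pi_0}.$$

Thus $H_n$ is a power series with nonnegative summable coefficients, and its singularity at $q$ is removable.

For (6), note first that $G_c(1)=1-\pi_0U_c=\pi_0\ell_c$. Setting $z=q$ and $n=c+1$ in (23) gives $pH_c(q)=q(U_c-aU_{c+1})$. Since $pL(q)=q(1-a)$, equation (4) yields $G_c(q)=\pi_0qau_c$.

The function $V$ does not depend on $d$, so we compute it under blocking. There $\tau_N$ is the workload. In one slot it gains a fresh service time if a packet arrives and $N<c$. It then decreases by one unless it is zero. Put $F=G_c\beta^{c-1}=\mathbb E[z^{\tau_N};N=c]$. Stationarity gives

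$$V=\frac{(V-F)(q+p\beta)+F-q\pi_0}{z}+q\pi_0,$$

which rearranges to (5). ∎

## Appendix B: Proof of Theorem 4

Put $D_c=q+\rho U_c$. Then $\mathbb E\Delta_{c,c}=b+T_c/D_c$ and $D_{c+1}-D_c=\rho u_c>0$. Using $\ell_{c+1}-\ell_c=(\rho-1)u_c$ in (19), we find

$$\begin{aligned}T_{c+1}-T_c={}&\big[pb_2+\rho+b\rho(c-1)\big]u_c+\Big[b-\frac qp(1-a)a^{c-1}\Big]\ell_{c+1}\\&+\frac qp\,a^{c-1}\big[(\rho-p)u_c-qau_{c+1}\big].\end{aligned}\tag{24}$$

*Part (a).* We have $1-a=\mathbb E(1-q^B)\le\rho$, and $\ell_{c+1}\ge0$ by (6). So the second term of (24) is nonnegative. Since $au_{c+1}\le u_c$, the last bracket is at least $(\rho-1)u_c$. Therefore

$$\theta_c:=\frac{T_{c+1}-T_c}{D_{c+1}-D_c}\ge\frac{b_2}b+1+b(c-1)-\frac{q(1-\rho)^+}{p\rho}.$$

Let $c\ge c_0:=1+\lceil q/\rho^2\rceil$. If $\rho\le1$, then $b(c-1)\ge q/(p\rho)$. If $\rho>1$, then $b(c-1)\ge b>q/p$. In both cases,

$$\theta_c>\frac{b_2}b+\frac qp\ge\frac{pb_2}{q+\rho}+\frac qp=\frac{T_1}{D_1}.$$

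For $c>c_0$, the ratio $T_c/D_c$ is an average, with positive weights, of $T_{c_0}/D_{c_0}$ and $\theta_{c_0},\dots,\theta_{c-1}$. It is therefore strictly larger than $\min(T_1/D_1,\,T_{c_0}/D_{c_0})$. This proves (a).

*Part (b).* Take

$$p=\rho^2,\qquad\gamma=8\rho^3,\qquad\varepsilon=8\rho^2(1-\rho).$$

With probability $1-\varepsilon$ let $B=1$. Otherwise let $B-1$ be geometric on $\{1,2,\dots\}$ with parameter $\gamma$. Then $b=1+\varepsilon/\gamma=1/\rho$, so the load is $\rho$. Also

$$p^2b_2=\frac{p^2\varepsilon}{\gamma^2}\le\frac18,\qquad a\ge(1-\varepsilon)q\ge1-9\rho^2 .$$

With $s=q-\gamma(1-\rho)$, formula (2) becomes

$$u(x)=\frac{q\,[1-(1-\gamma)y-\varepsilon(1-y)]}{q-sy}.$$

The numerator and denominator are linear in $x$. Hence $u_{j+1}=ru_j$ for $j\ge1$, where

$$r=\frac{ps}{q(1-s)},\qquad 0<1-r=\frac{\gamma(1-\rho)}{q(1-s)}\le\frac{8\rho}q .$$

The last inequality uses $1-s\ge p$. Since $\sum_ju_j=u(1)=q/(1-\rho)$, for $c\ge1$ we have

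$$\ell_{c+1}=(1-\rho)\sum_{j>c}u_j=\frac{ps}\gamma\,u_c\le\frac{u_c}{8\rho}.$$

For $c\le1/(20\rho^2)$, we also have $a^c\ge1-9\rho^2c\ge11/20$. Equation (24) now gives

$$\begin{aligned}\frac{p(T_{c+1}-T_c)}{u_c}&\le p^2b_2+p\rho+\rho^2(c-1)+\frac{\rho\ell_{c+1}}{u_c}+\rho-q^2a^cr\\&\le\frac3{10}+\rho+\rho^3-\frac{11}{20}\,q\,(q-8\rho).\end{aligned}$$

For $\rho\le1/50$, the right side is less than $0.33-0.46<0$. Thus $0\le T_{c+1}<T_c$ while $D_{c+1}>D_c$, so the average AoI strictly decreases. ∎

## Appendix C: Proof of Theorem 5

Let $X$ have generating function $\beta(q+px)$, and put $f(x)=\sum_{k\ge0}\Pr\{X>k\}x^k$. Then $f(0)=1-a$, $f(1)=\rho$ and $f'(1)=p^2b_2$. By (2), (4) and (6),

$$u(x)=\frac{q\,\beta(y)/y}{1-f(x)},\qquad \Pr\{N<n\}=\frac{U_n}{q+\rho U_c}\quad(n\le c).\tag{25}$$

By (7), the laws of $R$ are tight as $c$ varies.

*Part (a).* Equation (25) gives $U_c\to q/(1-\rho)$. Hence $q\pi_0\to1-\rho$, the laws of $N$ are tight, and $\Pr\{N=c\}\to0$.

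By Lemma 3, $J=N$ whenever $N\ge1$ and $N+S_N\le c$. Since $S_N\le\tau_N$ is tight, $\Pr\{J\ne N\}\to0$ uniformly in $d$.

For $0\le z<1$, equations (5) and (11) now give

$$\mathbb Ez^C\to V_\infty(z):=\frac{(1-\rho)(1-z)}{q+p\beta(z)-z},\qquad W(z)\to V_\infty(qz).$$

Substituting these limits into (12) and multiplying by $\beta(z)$ gives (21). This limit tends to $1$ as $z\uparrow1$, so it is a probability generating function. For laws on the integers, convergence in distribution implies convergence in total variation.

*A common estimate for $\rho\ge1$.* Let $\delta_c=\max_{1\le k\le c}|S_k-\rho k|$. By the strong law of large numbers and the tightness of $R$, both $\delta_c/c$ and $\max_{k\le c}|\tau_k-kb|/c$ tend to zero in probability. Put

$$n^*=\frac{c+(\rho-1)d}{\rho}\in[d,c].$$

For $d<n\le c$, the quantity $\max_{1\le k\le n-d}(S_k-k)-(c-n)$ differs from $\rho(n-n^*)$ by at most $\delta_c$. Lemma 3 therefore gives

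$$|J-\min(N,n^*)|\le\delta_c+1.$$

The difference $\sigma-C$ is stochastically bounded by a geometric variable that does not depend on $c$. Consequently

$$\frac{\sigma+B-b\min(N,n^*)}{c}\longrightarrow0\quad\text{in probability.}\tag{26}$$

*Part (b).* Here $n^*=c$. Since $b=1/p>1$ and the variance is finite, $0<b_2<\infty$. By (25), $u$ is analytic in the open unit disc, and $(1-x)u(x)\to q/(p^2b_2)$ as $x\uparrow1$.

The Hardy–Littlewood Tauberian theorem [19, Sec. XIII.5] states that for nonnegative coefficients, $(1-x)u(x)\to A$ implies $U_n/n\to A$. By (25), $\Pr\{N<\alpha c\}\to\alpha$ for every $0<\alpha<1$. The claim follows from (26) and Lemma 1.

*Part (c).* There is a unique $x_0\in(0,1)$ with $f(x_0)=1$. The coefficients of $f$ are nonnegative, and its coefficient of $x$ is positive because $\rho>1$. Hence $x_0$ is a simple zero of $1-f$, and it is the only zero in $|x|\le x_0$.

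By (25), $U_n\sim Ax_0^{-n}$ for some $A>0$. It follows that $\Pr\{N<\alpha c\}\to0$ for every $\alpha<1$, so $N/c\to1$ in probability. Finally, $bn^*=db+(c-d)/p\ge c/p$. The claim follows from (26) and Lemma 1. ∎
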